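# Convergence Rates of Univariate Global Optimization under the Wiener Measure with an Unknown Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the global minimum of a time-changed Wiener process from $n$ adaptively chosen values. The time change, or clock, is unknown and does not depend on the path. Over clocks of Hölder order $\gamma\in(0,1]$ with constant one, the best error that can be guaranteed with a fixed probability is $\exp(-n^{1/3+o(1)})$, and the best $L_p$ error has exact order $n^{-\gamma/2-1/(2p)}$ for $1\le p<\infty$. One bisection algorithm attains both rates. We also construct a continuous martingale with covariance $\min(s,t)$ for which no algorithm attains the rate $\exp(-c\sqrt n)$ known for the Wiener process.

**Keywords:** global optimization, statistical models, time change, lower bounds.

## 1. Introduction

The Wiener process has served as a model for multimodal objective functions since Kushner (1962). Under this model, nonadaptive algorithms with $n$ evaluations cannot have mean error of smaller order than $n^{-1/2}$ (Ritter, 1990). Calvin (2011) analyzed a bisection rule whose error is at most $\exp(-c\sqrt n)$ with probability tending to one. Calvin, Hefter and Herzwurm (2017) showed that this rule, suitably tuned, reaches any prescribed polynomial rate in $L_p$. Grill, Valko and Munos (2018) obtained accuracy $\epsilon$ with probability $1-\epsilon$ from $O(\log^2(1/\epsilon))$ evaluations on average. In the other direction, Calvin (2007) proved a lower bound of the form $\exp(-cn/\log n)$.

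These adaptive rules infer from the length of an interval how far the path can move inside it. We ask how far their guarantees extend when the local variance is unknown. Munos (2011) and Bartlett, Gabillon and Valko (2019) obtain superpolynomial rates under unknown smoothness, but they assume a bounded number of near-optimal cells at each depth. Bull (2011) showed that an algorithm which estimates the scale of its model can be misled by a hidden dip. To our knowledge, the optimal rates in the following model have not been determined.

A *clock* is a continuous nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$. Let $B$ be a Wiener process and put
$$f(t)=B(\varphi(t)),\qquad M=\min_{0\le t\le1}f(t).$$
For $I=[u,v]$ write $\mu(I)=\varphi(v)-\varphi(u)$. Let $\mathcal H_\gamma$ be the set of clocks with $|\varphi(t)-\varphi(s)|\le|t-s|^\gamma$ for all $s,t$. Then $\mathcal H_1\subset\mathcal H_\gamma$, and $\mathcal H_1$ describes the processes $\int_0^t\sigma\,dB$ with deterministic $0\le\sigma\le1$.

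An algorithm evaluates $f$ at no more than $n$ sequentially chosen points, possibly using independent randomization. It returns a measurable function $\widehat M_n$ of what it has seen, and its error is $\Delta_n=|\widehat M_n-M|$. It is not told $\varphi$. A known clock could be inverted, and all the upper bounds above would apply.

We show that ignorance of the clock lowers the exponent $1/2$ of Calvin (2011) to $1/3$, and makes the optimal mean error polynomial. The informal reason is as follows. An interval carrying $q$ times the variance of its neighbors shows an ordinary increment with probability about $q^{-1/2}$. Guarding against such intervals costs about $q$ evaluations per scale. Passing safely through $l$ scales therefore requires $q\approx l^2$ and $n\approx l^3$.

Section 2 gives the algorithm and the results. Section 3 proves the upper bounds, and Sections 4 and 5 prove the lower bounds.

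## 2. The Algorithm

The algorithm repeatedly splits the interval with the smallest tentative lower bound, as in Piyavskii (1972) and Grill et al. (2018). It estimates local variation from observed differences, as in Sergeyev (1995), and it tries a range of constants, as in Jones, Perttunen and Stuckman (1993).

Let $n\ge8$, and let $h$ be the power of $1/2$ with $2/n\le h<4/n$. A dyadic interval has *level* $j\ge1$ if its length is $2^{1-j}h$. Set
$$L=\lceil n^{1/3}\rceil,\quad K=\lceil\tfrac13\log_2n\rceil,\quad a_j=\max\Big(\frac{\sqrt n}{j},\,n^{1/3}\Big),\quad n_k=\Big\lfloor\frac n{4(k+1)^2}\Big\rfloor .$$
For an interval $I=[u,v]$ of level $j$, define
$$b_k(I)=\min\{f(u),f(v)\}-2^{-k}a_j\,|f(v)-f(u)|.$$

First evaluate $f$ at $h,2h,\dots,1$. Then make one pass for each $k=0,\dots,K$. Pass $k$ starts with the list of all intervals of level 1 and repeats the following step $n_k$ times, or until the list is empty:

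> Remove an interval with the smallest value of $b_k$ and evaluate $f$ at its midpoint. If its level is less than $L$, add its two halves to the list.

Return the smallest value seen, including $f(0)=0$. The number of evaluations is at most $n/2+\pi^2n/24<n$. The budget $n$ is the only parameter, and the points chosen do not change when $f$ is multiplied by a positive constant.

**Theorem 1.** *Let $0<\gamma\le1$ and $0<\beta<1$. There are $c,C>0$ such that the following hold for all large $n$.*

*(a) For every $\varphi\in\mathcal H_\gamma$, the algorithm above satisfies*
$$P\big(\Delta_n\le\exp(-cn^{1/3})\big)\ge\beta. \tag{1}$$

*(b) For every algorithm there is a clock $\varphi\in\mathcal H_1$ with*
$$P\big(\Delta_n\le\exp(-Cn^{1/3}(\log n)^{2/3})\big)<\beta. \tag{2}$$

This determines the power of $n$. We do not know whether the logarithmic factor is needed. For moments the two bounds have the same order.

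**Theorem 2.** *Let $0<\gamma\le1$ and $1\le p<\infty$. There are $c,C>0$ such that, for all large $n$,*
$$c\,n^{-\frac\gamma2-\frac1{2p}}\le\inf_{\text{algorithms}}\ \sup_{\varphi\in\mathcal H_\gamma}\big(E\Delta_n^p\big)^{1/p}\le C\,n^{-\frac\gamma2-\frac1{2p}}.$$
*The algorithm above attains the upper bound.*

In particular, for an unknown deterministic volatility bounded by one, the optimal mean error has order $1/n$.

The clock in Theorem 1(b) depends on $n$ and on the algorithm. The next result gives a single probability measure on continuous functions that is hard even for algorithms designed for it.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a random clock, independent of $B$, that is almost surely strictly increasing and Hölder continuous of order $\gamma$, and for which $f$ is a continuous martingale with $Ef(s)f(t)=\min(s,t)$. For each $\beta\in(0,1)$ there are $c,C>0$ such that, for all large $n$, the algorithm above satisfies (1) and every algorithm satisfies (2).*

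For this process, the probability of meeting the error bound of Calvin (2011) tends to zero, whatever the algorithm.

## 3. Convergence

Fix a clock with $\varphi(1)>0$, since otherwise $\Delta_n=0$. In the lemmas of this section, $C$ is an absolute constant and $C_p$ depends only on $p$. Let $\theta$ be the minimizer of $B$ on $[0,\varphi(1)]$. Almost surely it is unique and is not the image under $\varphi$ of a dyadic rational.

Write $\operatorname{osc}(I)=\max_If-\min_If$, and let $\zeta$ be the range of a Wiener process on $[0,1]$. Our first lemma extends a count of near-optimal points in Grill et al. (2018) to intervals of unequal variance.

**Lemma 1.** *Let $\mathcal I$ be a finite family of intervals with disjoint interiors, and let $\lambda\ge1$, $z\ge0$. Then*
$$E\,\#\Big\{I\in\mathcal I:\ \max_If-M\le\lambda\operatorname{osc}(I),\ \operatorname{osc}(I)\ge z\sqrt{\mu(I)}\Big\}\le\pi E\big((1+\lambda\zeta)^2;\,\zeta\ge z\big).$$

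*Proof.* By scaling, assume $\varphi(1)=1$. An interval with $\mu(I)=0$ is counted with probability zero. Otherwise let $\varphi(I)=[u,v]$, $t=v-u$ and $x=\lambda\operatorname{osc}(I)$. If $I$ is counted, then
$$\min_{[0,u]}B\ge B(u)-x,\qquad \min_{[v,1]}B\ge B(v)-x .$$
Given $x$, these events are independent. By the reflection principle, the first has probability at most
$$\min(1,x/\sqrt u)\le(\sqrt t+x)/\sqrt{u+t}.$$
The same bound holds for the second with $1-v$ in place of $u$. The product is at most
$$\Big(1+\frac x{\sqrt t}\Big)^2\frac{t}{\sqrt{v(1-u)}}\le\Big(1+\frac x{\sqrt t}\Big)^2\int_u^v\frac{dw}{\sqrt{w(1-w)}}.$$
Now $\operatorname{osc}(I)/\sqrt t$ has the law of $\zeta$, and the integrals sum to at most $\pi$. ∎

Let $I_j$ be the interval of level $j$ with $\theta\in\varphi(I_j)$. Let $U_j$ and $V_j$ be the values of $f-M$ at its left and right endpoints, and set
$$g_j=\min(U_j,V_j),\qquad \omega_j=\max\{\mu(I):I\text{ has level }j\}.$$
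Let $\mathcal F^-$ be the $\sigma$-algebra generated by $\theta$ and the path $B-M$ on $[0,\theta]$. Define $\mathcal F^+$ in the same way using $[\theta,\varphi(1)]$.

**Lemma 2.** *For $p\ge0$, $\eta>0$ and either sign,*
$$E(g_j^p\mid\mathcal F^\pm)\le C_p\,\omega_j^{p/2},\qquad E\big(g_j^p\,1\{|U_j-V_j|<\eta g_j\}\mid\mathcal F^\pm\big)\le C_p\,\eta\,\omega_j^{p/2}.$$

*Proof.* Given $\theta$, the paths $B(\theta-\cdot)-M$ and $B(\theta+\cdot)-M$ are independent Brownian meanders of durations $\theta$ and $\varphi(1)-\theta$ (Denisov, 1984). At time $t\in(0,\tau]$, a meander of duration $\tau$ has density
$$\psi(x)=\sqrt\tau\,t^{-3/2}\,x\,e^{-x^2/(2t)}\,P(|B(\tau-t)|\le x),\qquad x>0$$
(Durrett, Iglehart and Miller, 1977). Bound the last factor by 1 if $t\ge\tau/2$, and by $x/\sqrt{\tau-t}$ otherwise. With $z=x/\sqrt t$, this gives
$$x\psi(x)\le\sqrt2\,z^2(1+z)e^{-z^2/2}.$$
Hence both $\int x^p\psi(x)\,dx$ and $\sup_xx^{p+1}\psi(x)$ are at most $C_pt^{p/2}$.

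Given $\mathcal F^-$, the value $U_j$ is fixed and $V_j$ has such a density with $t\le\omega_j$. Since $g_j\le V_j$, the first inequality follows.

The event in the second inequality implies $|\log V_j-\log U_j|<\eta$. This range of values of $V_j$ has measure $2\eta$ with respect to $dx/x$, so the bound on $x^{p+1}\psi(x)$ gives the second inequality. The argument for $\mathcal F^+$ is symmetric. ∎

Let $X_k$ be the number of dyadic intervals of levels $1,\dots,L$ with $b_k(I)\le M$, whether or not the algorithm visits them.

**Lemma 3.** *Let $1\le j\le L+1$. If, for some $k\le K$, we have $X_k\le n_k$ and $b_k(I_i)\le M$ for all $i<j$, then $\Delta_n\le g_j$.*

*Proof.* The endpoints of $I_1$ lie on the initial grid, so let $j\ge2$. Until $I_{j-1}$ is removed, the list of pass $k$ contains one of $I_1,\dots,I_{j-1}$. Every interval removed up to and including $I_{j-1}$ therefore has $b_k\le M$. There are at most $n_k$ such intervals, so the pass does split $I_{j-1}$. The values at both endpoints of $I_j$ are then known. ∎

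**Lemma 4.** *For $n$ larger than an absolute constant, $1\le l\le L$ and $p\ge1$,*
$$P(\Delta_n>g_{l+1})\le C\,l\,n^{-1/3}, \tag{3}$$
$$E\Delta_n^p\le C_p\Big(\omega_{L+1}^{p/2}+n^{-1/2}\sum_{j=1}^Lj\,\omega_j^{p/2}\Big). \tag{4}$$

*Proof.* If $I$ has level $j$ and $b_k(I)\le M$, then
$$\max_If-M\le(1+2^{-k}a_j)\operatorname{osc}(I).$$
We have $2^{-k}a_j\ge1/2$ and $\sum_{j\le L}a_j^2\le4n$. Applying Lemma 1 with $z=0$ to each level gives $EX_k\le C4^{-k}n$.

Let $X_k^-$ and $X_k^+$ count those of these intervals whose images under $\varphi$ lie to the left and to the right of $\theta$. Then $X_k^\pm$ is $\mathcal F^\pm$-measurable, and $X_k\le X_k^-+X_k^++L$. For large $n$,
$$O_k:=\{X_k>n_k\}\subset O_k^-\cup O_k^+,\qquad O_k^\pm:=\Big\{X_k^\pm>\frac n{10(k+1)^2}\Big\}.$$
Markov's inequality gives $P(O_k^\pm)\le C(k+1)^24^{-k}$.

Let $O_{-1}$ be the sure event, and put
$$H_{k,j}=\{b_k(I_j)>M\}=\{|U_j-V_j|<2^kg_j/a_j\}.$$
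Apply Lemma 2, conditioning on $\mathcal F^-$ for the event $O^-_{k-1}$ and on $\mathcal F^+$ for $O^+_{k-1}$. For every $p\ge0$,
$$\sum_{k=0}^KE\big(g_j^p;\,O_{k-1}\cap H_{k,j}\big)\le C_p\frac{\omega_j^{p/2}}{a_j}\sum_{k\ge0}(k+1)^22^{-k}\le C_p\frac{\omega_j^{p/2}}{a_j}. \tag{5}$$
In the same way, since $4^{-K}\le n^{-2/3}$,
$$E(g_1^p;\,O_K)\le C_p\,\omega_1^{p/2}n^{-1/2}. \tag{6}$$

Outside $O_K$, apply Lemma 3 with the first $k\ge0$ for which $O_k$ fails. This yields
$$\{\Delta_n>g_{l+1}\}\subset O_K\cup\bigcup_{k=0}^K\bigcup_{j=1}^l(O_{k-1}\cap H_{k,j}).$$
Taking also the first $j$ for which $H_{k,j}$ occurs, if there is one, gives
$$\Delta_n^p\le g_1^p1_{O_K}+g_{L+1}^p+\sum_{k=0}^K\sum_{j=1}^Lg_j^p1_{O_{k-1}\cap H_{k,j}}.$$
For (3), use (5) and (6) with $p=0$ and $a_j\ge n^{1/3}$. For (4), use them with $a_j\ge\sqrt n/j$, together with Lemma 2 for $g_{L+1}$. ∎

No regularity of the clock has been used so far. If $\varphi\in\mathcal H_\gamma$, then
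$$\omega_j\le(2^{3-j}/n)^\gamma\le2^{-\gamma j}.$$
Thus (4) gives $E\Delta_n^p=O(n^{-\gamma p/2-1/2})$ uniformly in $\varphi$, which is the upper bound in Theorem 2. By (3), Lemma 2 with $p=2$, and Markov's inequality,
$$P(\Delta_n>2^{-\gamma l/4})\le Cln^{-1/3}+C2^{-\gamma l/2}.$$
Taking $l=\lfloor c'n^{1/3}\rfloor$ with $c'$ small proves Theorem 1(a).

## 4. Lower Bounds

For an interval $A$, the *data outside $A$* consist of the algorithm's random seed and the restriction of $f$ to the complement of the interior of $A$. These data determine whether the algorithm ever evaluates $f$ in the interior of $A$. If it does not, they also determine $\widehat M_n$. Given the clock and these data, $f$ on $A$ is a time-changed Brownian bridge of duration $\mu(A)$.

**Lemma 5.** *Let the measures $\mu,\mu'$ of two clocks $\varphi,\varphi'$ agree outside $A$, with $0<\mu(A)\le\mu'(A)$. For every event $F$ determined by the data outside $A$,*
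$$P_{\varphi'}(F)\ge\sqrt{\mu(A)/\mu'(A)}\;P_\varphi(F).$$

*Proof.* The seed, the increments to the left of $A$, the increments to its right, and the increment across $A$ are independent, and together they determine the data. Only the last has a different law under the two clocks. The ratio of its two centered normal densities is everywhere at least $\sqrt{\mu(A)/\mu'(A)}$. ∎

**Lemma 6.** *For every $D\ge1$ there is $c(D)>0$ with the following property. Let $m>0$, and let a Brownian bridge have duration at most $Dm$ and both end values in $[y,y+D\sqrt m]$. Let $J$ be a subinterval of its time domain of length at least $m/2$. With probability at least $c(D)$, the minimum of the bridge is attained in $J$ and lies in $[y-2\sqrt m,\,y-\sqrt m)$.*

*Proof.* By scaling, take $m=1$ and $y=0$. For a bridge of duration $\tau$ from $a$ to $b$, the location $u$ and value $z$ of the minimum have joint density
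$$\frac{2\chi_{a-z}(u)\,\chi_{b-z}(\tau-u)}{p_\tau(b-a)},\qquad \chi_x(u)=\frac{x\,e^{-x^2/(2u)}}{\sqrt{2\pi u^3}},$$
where $p_\tau$ is the $N(0,\tau)$ density (Shepp, 1979). Restrict $u$ to the middle half of $J$ and $z$ to $[-2,-1)$. Then $u,\tau-u\in[1/8,D]$ and $a-z,b-z\in[1,D+2]$, while $p_\tau\le1$. The density is therefore bounded below on a set of area at least $1/4$. ∎

We can now prove the lower bound in Theorem 2. Put $m=(2n)^{-\gamma}/2$ and $\varphi_0(t)=mt$. Divide $[0,1]$ into $2n$ equal intervals $A_i$, and obtain $\varphi_i$ from $\varphi_0$ by raising the slope on $A_i$ to $2nm$. These clocks belong to $\mathcal H_\gamma$, because
$$mx+m\min(1,2nx)\le x^\gamma,\qquad 0\le x\le1.$$

Choose $D\ge1$ with $P(\zeta\le D)\ge1/2$. Let $F_i$ be the event that the algorithm avoids the interior of $A_i$ and that the range of $f$ off this interior is at most $D\sqrt m$. At least $n$ interiors are always avoided, so $P_{\varphi_0}(F_i)\ge1/4$ for some $i$. By Lemma 5,
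$$P_{\varphi_i}(F_i)\ge\tfrac14(2n)^{-1/2}.$$

Work under $\varphi_i$, and condition on data outside $A_i$ that belong to $F_i$. Let $y$ be the minimum of $f$ off the interior of $A_i$. Apply Lemma 6 to $y$ and to $y-3\sqrt m$. It shows that $M$ falls in each of
$$[y-2\sqrt m,\,y-\sqrt m),\qquad[y-5\sqrt m,\,y-4\sqrt m)$$
with conditional probability at least $c(D+3)$. The output is fixed by the conditioning and is at distance at least $\sqrt m$ from one of these sets. Hence
$$P_{\varphi_i}(\Delta_n\ge\sqrt m)\ge c\,n^{-1/2},$$
and Theorem 2 follows.

## 5. A Random Clock

For the remaining lower bounds, the preceding situation must recur at many scales around the minimizer. We use a multiplicative cascade and its size-biased measure, following Kahane and Peyrière (1976). Wiener processes run on cascade clocks were proposed as models by Mandelbrot, Fisher and Calvet (1997). Our weights are chosen to produce rare, highly concentrated bursts of variance.

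Fix an integer $\kappa\ge7$, and set
$$d_r=\lceil3\log_2(r+1)\rceil,\qquad \ell_r=\prod_{i=1}^r2^{-\kappa d_i}.$$
Then $\log(1/\ell_r)\sim3\kappa r\log r$. The dyadic intervals of length $\ell_r$ are the *cells of generation $r$*. Give the cells of generations $r\ge1$ independent weights, with
$$P(W_v=2^s)=2^{-s}/d_r,\qquad s=d_r+1,\dots,2d_r,$$
and $W_v=1$ otherwise. The mean $w_r=EW_v$ lies in $[1,2]$.

For a cell $v$ of generation $r$, let $v^{(i)}$ be the cell of generation $i\le r$ containing it, and define
$$Q_v=\ell_r\prod_{i=1}^r\frac{W_{v^{(i)}}}{w_i}.$$
Then
$$\ell_r^2\le Q_v\le\ell_r^{1-2/\kappa},\qquad Q_u\le Q_v/4\ \text{ for every child }u\text{ of }v. \tag{7}$$
Let $\varphi_N$ be the clock that is linear on each cell $v$ of generation $N$, with increment $Q_v$. For cells of generation at most $N$, write its increment as $\mu(v)=Q_vZ_v$. The factor $Z_v$ depends only on the weights of proper descendants of $v$.

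**Lemma 7.** *Almost surely, $\varphi_N$ converges to a strictly increasing clock $\varphi_\infty$ that is Hölder continuous of every order below $1-6/\kappa$. Moreover $E\varphi_\infty(t)=t$. For $N\le\infty$ and $v$ of generation $r\le N$,*
$$EZ_v=1,\qquad\operatorname{Var}Z_v\le2^{-d_{r+1}}. \tag{8}$$

*Proof.* Let $N$ be finite. In generation $N$ we have $Z_v=1$. For $r<N$, $Z_v$ is the average of the independent variables $W_uZ_u/w_{r+1}$ over its $2^{\kappa d_{r+1}}$ children $u$. Since $E(W_u/w_{r+1})^2\le2^{2d_{r+1}}$,
$$\operatorname{Var}Z_v\le2^{(2-\kappa)d_{r+1}}EZ_u^2,$$
and (8) follows by backward induction.

As $N$ increases, $Z_v$ is an $L^2$-bounded martingale. Its limit satisfies (8) and defines $\varphi_\infty$ at cell endpoints. The probability $z_r$ that this limit vanishes satisfies $z_r\le1/2$ by (8), and $z_r\le z_{r+1}^2$ by the recursion. Hence $z_r=0$.

A cell of generation $r$ has $\ell_r/\ell_{3r}\ge\ell_r^{-2}$ descendants of generation $3r$. By Chebyshev's inequality, the average of their factors $Z$ exceeds 2 with probability at most $\ell_r^2$. A union bound, the Borel–Cantelli lemma and (7) show that almost surely, for all large $r$ and all $v$ of generation $r$,
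$$\mu(v)\le2\ell_r\ell_{3r}^{-2/\kappa}=\ell_r^{1-6/\kappa+o(1)}.$$
An interval with length in $(\ell_{r+1},\ell_r]$ is covered by two such cells, and $\log\ell_{r+1}\sim\log\ell_r$. This gives the Hölder continuous extension to $[0,1]$. Convergence and the formula for the mean extend from cell endpoints by monotonicity. ∎

From now on, $R$ is a large integer, $N$ is either $2R$ or $\infty$, and $f=B\circ\varphi_N$ with $B$ independent of the weights. Constants may depend on $\kappa$. Let $t^*$ be the minimizer of $f$, and let $v_r$ be the cell of generation $r$ containing it. We consider pairs $(r,s)$ with
$$R<r\le2R,\qquad d_r<s\le2d_r .$$

Let $J_{r,s}$ be the dyadic interval of length $2^{s+1}\ell_r$ containing $t^*$, and let $J'_{r,s}$ be the half of it that does not contain $t^*$. Note that $J_{r,s}\subset v_{r-1}$. The intervals $J_{r,s}$ have distinct lengths, so the $J'_{r,s}$ have disjoint interiors.

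Call a cell *plain* if $W_v=1$ and $1/2\le Z_v\le2$. Given $D\ge1$, call $(r,s)$ *bad* if $W_{v_r}=1$ and at least one of the following fails:

- (i) at least $7/8$ of the generation-$r$ cells in $J'_{r,s}$ are plain;
- (ii) $\mu(J_{r,s})\le D2^sQ_{v_r}$;
- (iii) $\max_{J_{r,s}}f-M\le\sqrt{D\mu(J_{r,s})}$.

Let $\Xi$ be the number of $r\in(R,2R]$ with $W_{v_r}=1$.

**Lemma 8.** *For every $\delta>0$ there is $D$ such that, for all large $R$, both choices of $N$, and all pairs $(r,s)$,*
$$P(\Xi<R/3)\le\delta,\qquad P\big((r,s)\text{ is bad}\big)\le\delta.$$

*Proof.* Condition on the clock and apply Lemma 1 with $\lambda=1$ and $z=\sqrt D$ to the dyadic intervals of length $2^{s+1}\ell_r$. The probability that (iii) fails tends to zero as $D\to\infty$, uniformly in the other parameters.

The remaining events depend only on the weights $W$ and on $t^*$. Define a second law for this pair by
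$$\widehat P(F)=E\int_0^11_F(W,t)\,\mu(dt).$$
Under $P$, the variable $\xi=\varphi_N(t^*)/\varphi_N(1)$ has the arcsine law and is independent of $W$. The law of $(W,t^*)$ thus has density
$$\Lambda=\big(\pi\varphi_N(1)\sqrt{\xi(1-\xi)}\big)^{-1}$$
with respect to $\widehat P$. By Lemma 7, $\inf_N\varphi_N(1)>0$ almost surely, so $\Lambda$ is tight under $P$, uniformly in $N$. Since
$$P(F)\le x\widehat P(F)+P(\Lambda>x),\qquad x>0,$$
it suffices to make the remaining probabilities small under $\widehat P$.

Given $v_r=v$, the law of the weights under $\widehat P$ has density $Z_v\prod_{i\le r}W_{v^{(i)}}/w_i$ with respect to their original law. This is a product of independent factors of mean one. The weights $W_{v^{(i)}}$ and the factor $Z_v$ are therefore independent and size-biased. Weights of cells not nested with $v$ keep their joint law.

In particular, the events $\{W_{v_r}=1\}$ are independent under $\widehat P$, each with probability $P(W_v=1)/w_r>0.4$. Hence $\widehat P(\Xi<R/3)\to0$.

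By (8), a cell of $J'_{r,s}$ fails to be plain with probability at most $5\cdot2^{-d_r}$. So (i) fails with $\widehat P$-probability at most $40\cdot2^{-d_r}$.

Finally, when $W_{v_r}=1$,
$$\mu(J_{r,s})/Q_{v_r}=Z_{v_r}+\sum_{u\ne v_r}W_uZ_u,$$
where $u$ runs over the generation-$r$ cells of $J_{r,s}$. Each of the $2^{s+1}$ terms on the right has $\widehat P$-mean at most 2. Thus the $\widehat P$-probability that $W_{v_r}=1$ and (ii) fails is at most $4/D$. ∎

**Lemma 9.** *For every $\beta\in(0,1)$ there is $c_0>0$ such that, for all large $R$ and $N\in\{2R,\infty\}$, every algorithm with $n\le c_0R^3d_R$ evaluations satisfies $P(\Delta_n\le\ell_{2R})<\beta$.*

*Proof.* Take $D$ from Lemma 8 with $\delta=\beta/16$. The constant $c_0$ is chosen at the end. Let $q$ be the least power of two with $q\ge48c_0R^2$. For large $R$, we have $q\le96c_0R^2$ and $q\le2^{d_R}$. Put
$$\epsilon=\ell_{2R},\qquad y=\widehat M_n-\epsilon,\qquad S=\{\Delta_n\le\epsilon\},$$
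and suppose that $P(S)\ge\beta$.

For each cell $v$ of generation $r\in(R,2R]$, define
$$E_v=\big\{t^*\in v,\ \sqrt{Q_v}<y-M\le2\sqrt{Q_v}\big\}.$$
These events are disjoint up to null sets. For nested cells this follows from (7), and for other cells from the location of $t^*$. We show that their probabilities sum to more than one.

Fix $v$ and $s$, and let $A$ be the dyadic interval of length $2^s\ell_r/q$ containing $v$. With $m=2^sQ_v$, let $G_{v,s}$ be the event that

- (A) $v$ is plain and $m/(4q)\le\mu(A)\le Dm$; and
- (B) the algorithm avoids the interior of $A$, $f\ge y$ off this interior, and $f\le y+(D+2)\sqrt m$ at both endpoints of $A$.

Fix all weights except $W_v$ so that (A) holds when $W_v=1$, and keep the resulting value of $m$. Changing $W_v$ from 1 to $2^s$ multiplies $\mu$ by $2^s$ on $v$ and leaves it unchanged elsewhere. The new value of $Q_v$ is $m$, and the new measure satisfies
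$$m/2\le\mu'(v)\le2m,\qquad\mu'(A)\le(D+2)m.$$

Condition (B) is determined by the data outside $A$. By Lemma 5, its probability under the new clock is at least $(4q(D+2))^{-1/2}$ times its probability under the old one. Given outside data satisfying (B), Lemma 6 shows that $E_v$ occurs under the new clock with probability at least $c(D+2)$. Averaging over the other weights gives
$$P(E_v,\,W_v=2^s)\ge\frac{2^{-s}}{d_r}\,\frac{c_1}{\sqrt q}\,P(G_{v,s}), \tag{9}$$
where $c_1>0$ depends only on $D$.

Call $(r,s)$ *useful* if $W_{v_r}=1$, the pair is not bad, and at most $q/4$ evaluations lie in the interior of $J'_{r,s}$. We claim that on $S$, for each useful pair, $G_{v,s}$ occurs for at least $2^s/4$ cells $v$ of generation $r$.

To see this, divide $J'_{r,s}$ into $q$ equal blocks. By (i), at most $q/4$ blocks have a majority of cells that are not plain. At most $q/4$ blocks have an evaluation in their interior. The remaining blocks contain at least $2^s/4$ plain cells in total.

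Let $v$ be one of these cells, so that $A$ is its block. All plain cells of $A$ have the same value $Q_v=Q_{v_r}$, because they share a parent with $v_r$. Hence $\mu(A)\ge m/(4q)$, and (ii) gives the rest of (A). On $S$ we have $M-2\epsilon\le y\le M$, while $\epsilon\le\sqrt m$ by (7). Together with (ii) and (iii), this gives (B) and proves the claim.

Set
$$\Sigma=\sum_{R<r\le2R}\frac1{d_r}\#\{s:(r,s)\text{ is useful}\}.$$
Summing (9) and using the claim,
$$1\ge\sum_vP(E_v)\ge\frac{c_1}{4\sqrt q}\,E(\Sigma;S). \tag{10}$$
Since the $J'_{r,s}$ have disjoint interiors, at most $4n/q$ of these interiors contain more than $q/4$ evaluations. Also $4n/(qd_R)\le R/12$. Therefore
$$\Sigma\ge\Xi-\frac R{12}-\sum_{R<r\le2R}\frac1{d_r}\#\{s:(r,s)\text{ is bad}\}.$$
The event $S\cap\{\Xi\ge R/3\}$ has probability at least $\beta/2$. By Lemma 8,
$$E(\Sigma;S)\ge\frac\beta2\cdot\frac R4-\frac{\beta R}{16}=\frac{\beta R}{16}.$$
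Now (10) gives $1\ge c_1\beta/(64\sqrt{96c_0})$, which is false for small $c_0$. ∎

Given $n$, take $R=\lceil a(n/\log n)^{1/3}\rceil$ with $a^3c_0\ge1$. Since $d_R\sim\log_2n$, Lemma 9 applies for large $n$, and
$$\log(1/\ell_{2R})=O\big(n^{1/3}(\log n)^{2/3}\big). \tag{11}$$

For Theorem 1(b), take $\kappa=7$ and $N=2R$. By (7), the clock $\ell_N^2\varphi_N$ always belongs to $\mathcal H_1$, and it generates a process with the law of $\ell_Nf$. Suppose an algorithm had error at most $\ell_N^2$ with probability at least $\beta$ for every clock in $\mathcal H_1$. Running it on $\ell_Nf$ and dividing its output by $\ell_N$ would contradict Lemma 9. Together with (11), this proves Theorem 1(b).

For Theorem 3, take $\kappa>6/(1-\gamma)$ and $N=\infty$. Lemma 7 gives the regularity of the clock. Given the clock, $f$ has independent centered increments. It is thus a continuous martingale with
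$$Ef(s)f(t)=E\varphi_\infty(\min(s,t))=\min(s,t).$$
Lemma 9 and (11) give (2).

For (1), choose $H$ such that $\varphi_\infty/H\in\mathcal H_\gamma$ with probability at least $\sqrt\beta$. Apply Theorem 1(a) conditionally on the clock, with $\sqrt\beta$ in place of $\beta$. Rescaling leaves the evaluation points unchanged and multiplies the error by $\sqrt H$, which is absorbed by decreasing $c$. Theorem 3 follows.
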